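# The Sharp Convergence Law of Pivoted QLP: Why the L-Values Track the Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pivoted QLP decomposition applies column-pivoted QR to a matrix and then to the transpose of the triangular factor. Its diagonal entries $\ell_k$, the L-values, are observed to follow the singular values $\sigma_k$ much better than the R-values of a single pivoted QR. Existing explanations assume a spectral gap that the first factorization has already exposed. This paper gives an explanation that needs no such assumption. For every matrix with $n$ independent columns, the mean of $(\sigma_k/\ell_k)^2$ is at most $1+\log n$, whereas for the R-values it can be of order $n$. Each further pivoted sweep takes another logarithm. We establish: i) the worst-case mean error, up to absolute constants, for every dimension and every number $t$ of sweeps; ii) that the guarantee is lost if only the first sweep is pivoted; and iii) that the worst individual L-value can be off by $\exp(\Theta(n/t^2))$, and by no more, for $t\le(n/\log n)^{1/4}$. All results are deterministic and independent of gaps and of the condition number.

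## I. Introduction

Rank-revealing factorizations are inexpensive substitutes for the singular value decomposition (SVD). Stewart [1] found that following a pivoted QR factorization with a second one, applied to the transposed triangular factor, greatly improves the agreement between the diagonal and the singular values. This observation underlies a family of deterministic and randomized methods, including the RU-QLP of Kaloorazi, Liu, Chen, de Lamare and Rahardja [2].

The existing theory leaves two questions open:

1. In what sense are the L-values of an *arbitrary* matrix better than its R-values?
2. How fast does the process converge when it is repeated and no gap is available?

Both are difficult because greedy pivoting may reorder the columns at every sweep. The process is then no longer a subspace iteration from a fixed starting basis.

### A. Applications

L-values are used to determine numerical ranks and to truncate low-rank approximations [1]. Pivoted QLP is the inner factorization of the randomized method in [13]. Consecutive pivoted QR factorizations also serve to precondition the Jacobi SVD [10].

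### B. Contributions

Let $\ell_1\ge\dots\ge\ell_n$ be the diagonal after $t$ pivoted sweeps. The R-values correspond to $t=1$ and Stewart's L-values to $t=2$. We measure the tracking error by

$$\mathcal E_t=\frac1n\sum_{k=1}^n\frac{\sigma_k^2}{\ell_k^2}-1=\frac1n\sum_{k=1}^n\psi\Big(\frac{\sigma_k^2}{\ell_k^2}\Big),\qquad \psi(x)=x-1-\log x. \tag{1}$$

The two expressions agree because $\prod\ell_k=\prod\sigma_k$. The second shows that relative errors in both directions are penalized.

Our main result determines the worst case of $\mathcal E_t$ for all $n$ and $t$. In the table, $\tau=\log^*n+O(1)$, where $\log^*n$ is the number of logarithms needed to bring $n$ down to 1.

| Sweeps | Order of the worst-case error |
|---|---|
| $t=1$ | $n$ |
| $t=2$ | $\log n$ |
| $t=3,4,\dots$ | $\log\log n,\ \log\log\log n,\dots$ |
| $\tau\le t\le n^2$ | $1/(t-\tau+1)$ |
| $t\ge n^2$ | $n^2/t^2$ |

We also prove the following.

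- A weighted version controls the leading $k\ll n$ values when the spectrum decays.
- If only the first sweep is pivoted, the worst-case error remains at least of order $n/\log n$ for every $t$.
- Rank revelation is much slower than tracking. To reveal every rank within polynomial factors, $O(n/\log n)$ sweeps always suffice and $\Omega(\sqrt{n/\log n})$ can be necessary.

### C. Overview

Section II fixes notation and reviews earlier work. Section III describes the iteration. Section IV states the results, Section V evaluates the bounds, and Section VI concludes. The proofs are in the appendices.

## II. Background

### A. Notation and Conventions

The matrix $A\in\mathbb R^{m\times n}$ has rank $n\ge2$ and singular values $\sigma_1\ge\dots\ge\sigma_n$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\kappa(\cdot)$ for the spectral condition number. Logarithms are natural and arithmetic is exact. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

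We use three standard facts about square matrices [16], [17].

- **Gelfand–Naimark.** For nonsingular $X,Y$ and convex $f$,
$$\sum_k f\Big(\log\frac{\sigma_k(XY)}{\sigma_k(X)}\Big)\le\sum_kf\big(\log\sigma_k(Y)\big). \tag{2}$$
- **Weyl–Horn.** A triangular matrix with a given positive diagonal and given positive singular values exists if and only if the logarithms of the former are majorized by those of the latter.
- **Mirsky.** $\sum_k(\sigma_k(X)-\sigma_k(Y))^2\le\|X-Y\|_F^2$.

### B. Deterministic Methods

*1) Pivoted QR.* The Businger–Golub rule [3] selects the column with the largest residual. Its R-values are within $2^{O(n)}$ of the singular values, and Kahan's matrix [4] shows that exponential errors occur. Strong rank-revealing QR [5] avoids them through additional exchanges. Gilles [12] recently obtained convergence rates in the rank for a single pivoted factorization, using a determinant argument that goes back to Wilkinson [11].

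*2) Pivoted QLP.* Mathias and Stewart [6] and Chandrasekaran and Ipsen [7] analyzed repeated unpivoted QR factorizations of the transposed factor. Huckaby and Chan [8] gave the analysis of QLP closest to our subject. They pivot only in the first sweep, assume that this sweep reveals a gap at some index $k$, and obtain errors governed by powers of $\sigma_{k+1}/\sigma_k$. We know of no earlier gap-free rate for the fully pivoted iteration.

Our proofs use two classical devices. One is the combination of pivot inequalities with determinants, as in [11], [12]. The other is the study of relative errors through a diagonally scaled matrix, as in [10], [18].

### C. Randomized Methods

Wu and Xiang [13] apply pivoted QLP to a sketch and analyze it under hypotheses like those of [8]. Feng, Xiao and Gu [14] obtain guarantees by strengthening the first factorization with column exchanges. PowerURV [15] and RU-QLP [2] replace pivoting by a random start. The design in [2] is motivated by the view that the second pivoting mainly sorts the L-values. This is justified once a gap has been exposed. Theorem 4 shows that for a general matrix the second pivoting in Stewart's method does much more.

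## III. The Pivoted QLP Iteration

### A. Description

Call an upper triangular matrix $R$ with positive diagonal *pivoted* if

$$r_{ii}^2\ \ge\ \sum_{l=i}^jr_{lj}^2\qquad(i\le j). \tag{3}$$

The right side is the squared residual of column $j$ before step $i$. Thus (3) characterizes the factors produced by column pivoting. The iteration is

$$A\Pi_1=Q_1R_1,\qquad R_t^T\Pi_{t+1}=Q_{t+1}R_{t+1}\quad(t\ge1),$$

with every $R_t$ pivoted. Ties may be broken arbitrarily. Each $R_t$ has the singular values of $A$, and Stewart's middle factor is $R_2^T$.

Write $\ell_k^{(t)}=(R_t)_{kk}$, omitting the superscript when it is clear, and set

$$R_t=D_tU_t,\qquad D_t=\operatorname{diag}(\ell_k^{(t)}),\qquad U_t=I+N_t,\qquad \omega_t=\frac1n\|N_t\|_F^2 .$$

The squared norm of row $i$ of $N_t$ is denoted by $\mu_i$. Given a rank $k$, we write $R_{11}$ for the leading $k\times k$ block of $R_t$ and $R_{22}$ for the trailing block. Deleting $R_{22}$ gives a rank-$k$ approximation of $A$.

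### B. Intuition and Relation to the LR Iteration

Since $R_{t+1}^TR_{t+1}=\Pi_{t+1}^TR_tR_t^T\Pi_{t+1}$, the process is Rutishauser's Cholesky LR iteration [9] with diagonal pivoting.

Under greedy pivoting, an entry of $N_{t+1}$ can be large only if its column loses a comparable fraction of its residual at that step. These fractional losses compound. A column can therefore contain only logarithmically many large entries, measured against its total shrinkage. The total shrinkage of all columns is fixed by the determinant and the row norms of $R_t$. This is why each sweep takes a logarithm.

### C. Computational Cost

The first sweep costs $O(mn^2)$ operations and each later sweep costs $O(n^3)$. The quantity $\omega_t$ costs $O(n^2)$ and, by Theorem 1, is a computable bound on the error.

## IV. Theoretical Analysis

Define

$$g_1=\frac{n-1}2,\qquad g_{t+1}=\log(1+g_t).$$

Let $\tau$ be the first $t$ with $g_t\le1$. Then $\tau=\log^*n+O(1)$ and, crudely, $\tau\le 2n$. The inequalities $2x/(2+x)\le\log(1+x)\le x/\sqrt{1+x}$ show that $1/g_t$ increases by between $0.4$ and $0.5$ per step once $g_t\le1$. Hence

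$$1+0.4(t-\tau)\le 1/g_t\le2+0.5(t-\tau)\qquad(t\ge\tau). \tag{4}$$

In particular, $g_t\le5/t$ for $t\ge2\tau$.

### A. The L-Values Track the Singular Values

**Theorem 1.** *For every $A$ and every $t\ge1$,*

$$\omega_{t+1}\le\log(1+\omega_t),\qquad \mathcal E_t\le\omega_t\le g_t .$$

*In particular, Stewart's L-values satisfy $\frac1n\sum_k(\sigma_k/\ell_k)^2\le1+\log n$.*

**Corollary 1.** *Let $0<\delta<1$, $\alpha=(1+g_t)/\delta$ and $\beta=(2+g_t)^{1/\delta}$. Each of the following holds for all but at most $2\delta n$ values of $k$:*

$$\frac1\beta\le\frac{\sigma_k^2}{\ell_k^2}\le\alpha,\qquad\qquad \|R_{22}\|_F^2\le\alpha\beta\sum_{i>k}\sigma_i^2 .$$

*Proof.* Both statements are proved in Appendix A.

For $t=2$ and fixed $\delta$, these factors are polylogarithmic in $n$. So for every matrix, most L-values and most truncations of Stewart's decomposition are accurate to polylogarithmic factors.

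**Remark 1.** If $A$ has $n$ columns and rank $r<n$, take $R_1$ to be $r\times n$ and average over the $r$ nonzero singular values. Since $\det(R_1R_1^T)\ge\prod r_{ii}^2$, the proof still gives $\omega_2\le\log n$, and the recursion continues from there. This covers the sketches factored in [13].

### B. The Sharp Convergence Law

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $m\ge n\ge2$ and all $t\ge1$,*

$$c\,g_t\min\Big(1,\frac{n^2}t\Big)\ \le\ \sup_A\mathcal E_t\ \le\ \sup_A\omega_t\ \le\ C\,g_t\min\Big(1,\frac{n^2}t\Big).$$

*If $g_t\ge C$, there is a matrix with $\sigma_k^2/\ell_k^2\ge c\,g_t$ for at least $n/5$ indices. The lower bounds hold for every tie-breaking rule.*

*Proof.* The upper bound is proved in Appendix B and the lower bounds in Appendix C.

The iterated logarithm is therefore a property of the algorithm and can affect a fixed fraction of the spectrum. Reaching a mean error bounded by a fixed constant takes $\log^*n+O(1)$ sweeps in the worst case.

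### C. Bounds for the Leading Values

In low-rank approximation, the first $k$ indices matter most. For $0<q<1$, define an effective rank

$$\nu_k=\sum_{i\le k}\Big(1+2q\log\frac{\sigma_i}{\sigma_k}\Big)+\sum_{i>k}\Big(\frac{\sigma_i}{\sigma_k}\Big)^{2q}.$$

Let $\varphi(x)=((1+x)^q-1)/q$, and set $\hat g_1=n$ and $\hat g_{t+1}=\varphi(\hat g_t)$.

**Theorem 3.** *For every $A$, $k$ and $t$,*

$$\sum_{i\le k}\psi\Big(\frac{\sigma_i^2}{\max(\ell_i,\sigma_k)^2}\Big)\le3\,\nu_k\,\hat g_t .$$

*Proof.* See Appendix D.

For fixed $q$, the sequence $\hat g_t$ falls below 1 within $O(\log\log n)$ sweeps and then decays harmonically. If $\sigma_i\asymp i^{-a}$ with $2qa>1$, then $\nu_k=O(k)$. In that case the theorem bounds the average over the leading $k$ indices by $O(\hat g_t)$, for all $k$ at once.

### D. The Later Pivoting Is Needed

**Theorem 4.** *Suppose that only the first sweep is pivoted, with ties going to the leftmost column. For every $n\ge2$ and $t\ge2$, there is an $n\times n$ matrix with $1+\mathcal E_t\ge cn/\log n$, even if the final diagonal is sorted before it is compared with the singular values.*

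*Proof.* See Appendix E.

### E. Bounds for the Rank-Revealing Property

Let $\kappa_t=\kappa(U_t)$. The singular values of a diagonal block of the triangular matrix $U_t$ lie between the extreme singular values of $U_t$. It follows that, for every $k$,

$$\kappa_t^{-1}\le\frac{\ell_k}{\sigma_k}\le\kappa_t,\qquad\sigma_i(R_{11})\ge\frac{\sigma_i}{\kappa_t},\qquad\sigma_j(R_{22})\le\kappa_t\,\sigma_{k+j}.$$

Thus $\kappa_t$ controls all ranks simultaneously.

**Theorem 5.** *For every $A$ and $t\ge1$,*

$$\log\kappa_t\le\min\Big\{1+\frac{ng_t}2,\ \ C\Big(\frac n{t^2}+\sqrt{n\log n}\Big)\Big\}.$$

*Proof.* See Appendix F.

**Theorem 6.** *For every $n\ge2$ and $t\ge1$, there is an $n\times n$ matrix such that, under every tie-breaking rule,*

$$\ell_n^{(t)}\ \ge\ \sigma_n\exp\Big(\frac n{15t^2}-3\Big).$$

*Proof.* See Appendix G.

For large $n$ and $t\le(n/\log n)^{1/4}$, these theorems show that the worst-case rank-revealing factor is $\exp(\Theta(n/t^2))$. They also give the two bounds on the number of sweeps stated in Section I-B.

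## V. Numerical Values of the Bounds

The table lists $\sqrt{1+g_t}$, rounded up. This bounds the root mean square of $\sigma_k/\ell_k$ for every matrix of the given size. The entries are evaluations of Theorem 1, not experimental results.

| $n$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| $10^3$ | 22.4 | 2.69 | 1.73 | 1.45 | 1.32 |
| $10^6$ | 708 | 3.76 | 1.91 | 1.52 | 1.36 |

Most of the gain occurs in the second sweep, which is where Stewart stopped. Exceptional indices cannot be excluded: for $n=10^3$ and $t=2$, Theorem 6 gives a matrix with $\ell_n/\sigma_n>8\times10^5$.

## VI. Conclusion

A pivoted sweep reduces the scaled off-diagonal mass from $\omega$ to at most $\log(1+\omega)$. This explains the advantage of L-values over R-values for arbitrary matrices. With a correction after $n^2$ sweeps, it gives the worst-case convergence law up to absolute constants.

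For the worst individual index, our bounds match only when $t\le(n/\log n)^{1/4}$. The exact number of sweeps needed for polynomial rank revelation remains open, between the orders $\sqrt{n/\log n}$ and $n/\log n$.

## Appendix A. Proof of Theorem 1 and Corollary 1

In Appendices A, B and D, unprimed quantities belong to sweep $t$ and primed quantities to sweep $t+1$. Column $j$ of $R'$ comes from row $\pi(j)$ of $R$.

Fix $j$ and put $\rho_i=\sum_{l=i}^jr_{lj}'^2$. By (3), $\rho_i\le\ell_i'^2$. For $i<j$, the entries of $U'$ therefore satisfy

$$u_{ij}'^2=\frac{\rho_i-\rho_{i+1}}{\ell_i'^2}\le1-\frac{\rho_{i+1}}{\rho_i}\le\log\frac{\rho_i}{\rho_{i+1}}. \tag{5}$$

Here $\rho_1=\ell_{\pi(j)}^2(1+\mu_{\pi(j)})$ and $\rho_j=\ell_j'^2$. Summing over $i$ and $j$, and using $\prod\ell_j'=\prod\ell_j$, gives

$$n\omega_{t+1}\le\sum_j\log(1+\mu_j)\le n\log(1+\omega_t).$$

The entries of $N_1$ have modulus at most 1, so $\omega_1\le g_1$ and hence $\omega_t\le g_t$. Finally, (2) with $X=D_t$, $Y=U_t$ and $f(x)=e^{2x}$ gives

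$$\sum_k\sigma_k^2/\ell_k^2\le\|U_t\|_F^2=n(1+\omega_t).$$

This proves the theorem.

For the corollary, let $b_i=\max(0,\log(\ell_i^2/\sigma_i^2))$. The logarithms sum to zero, so

$$\sum_ib_i=\sum_i\max\Big(0,\log\frac{\sigma_i^2}{\ell_i^2}\Big)\le\sum_i\log\Big(1+\frac{\sigma_i^2}{\ell_i^2}\Big)\le n\log(2+g_t).$$

Markov's inequality, applied to $b_i$ and to $\sigma_i^2/\ell_i^2$, gives the first assertion.

Let $\langle\cdot\rangle_k$ denote the average over $i>k$ with weights $\ell_i^2$. By Jensen's inequality,

$$\frac{\|R_{22}\|_F^2}{\sum_{i>k}\sigma_i^2}=\frac{1+\langle\mu\rangle_k}{\langle\sigma^2/\ell^2\rangle_k}\le(1+\langle\mu\rangle_k)\,e^{\langle b\rangle_k}.$$

The weights are nonincreasing, so $\langle z\rangle_k$ is a convex combination of ordinary averages of $z$ over intervals $(k,j]$. For $z\ge0$, at most $\sum z_i/y$ values of $k$ have such an average exceeding $y$. This is the one-sided maximal inequality, obtained by choosing disjoint intervals from left to right. Apply it to $\mu$ with $y=g_t/\delta$ and to $b$ with $y=\log\beta$. ∎

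## Appendix B. Proof of the Upper Bound in Theorem 2

By Theorem 1 and (4), it suffices to prove $\omega_t\le Cn^2/t^2$ for $t\ge10n^2$.

Put $x_i=\log\ell_i^2$ and $y_a=\log\ell_a'^2$. For $1\le k<n$, let $S=\{a:\pi(a)>k\}$. The columns of $R'$ indexed by $S$ have the same Gram determinant as the last $n-k$ rows of $R$, namely $\prod_{i>k}\ell_i^2$. Therefore

$$\Gamma_k:=\sum_{i>k}x_i-\sum_{a\in S}y_a=\log\det(I+X^TX)\ge0,\qquad X=R'_{S^cS}(R'_{SS})^{-1}. \tag{6}$$

In particular, $y$ majorizes $x$ at every sweep.

Let $E_t=n\omega_t$, which is nonincreasing. For $t\ge10n^2$ we have $E_t\le1/(2n)\le1/4$. Define

$$V_t=\sum_k(n-k)\log(\sigma_k^2/\ell_k^2).$$

Weyl's majorization gives $V_t\ge0$. Since $\|N_t\|\le1/2$, inequality (2) and Mirsky's inequality give $\sum_k\log^2(\sigma_k/\ell_k)\le4E_t$. Hence $V_t\le4n^{3/2}\sqrt{E_t}$.

We claim that $V_t-V_{t+1}\ge0.4E_{t+1}$. Rearranging sums,

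$$\begin{aligned}V_t-V_{t+1}&=\sum_a(\pi(a)-a)y_a+\sum_a(n-\pi(a))(y_a-x_{\pi(a)})\\&=\sum_{a<b,\ \pi(a)>\pi(b)}(y_a-y_b)+\sum_{k=1}^{n-1}\Gamma_k .\end{aligned}$$

By (3), $y_a-y_b\ge-\log(1-u_{ab}'^2)\ge u_{ab}'^2$. This accounts for the pairs whose order is reversed by $\pi$.

For the other pairs, note that $X=D'_{S^c}N'_{S^cS}(U'_{SS})^{-1}(D_S')^{-1}$. Its $(a,b)$ entry vanishes unless $a<b$, and in that case $\ell_a'/\ell_b'\ge1$. Since $\|U'_{SS}\|\le3/2$, we get $\|X\|_F^2\ge\frac49z$, where $z=\|N'_{S^cS}\|_F^2\le1/4$. Thus $\Gamma_k\ge\log(1+\frac49z)\ge0.4z$. Every pair $a<b$ with $\pi(a)<\pi(b)$ occurs in $N'_{S^cS}$ for $k=\pi(a)$. The claim follows.

Summing the claim from $t$ to $2t-1$ gives $0.4\,tE_{2t}\le4n^{3/2}\sqrt{E_t}$. With $z_t=t^2E_t/n^3$, this reads $z_{2t}\le40\sqrt{z_t}$. Since $z_{10n^2}\le50$, we have $z_t\le1600$ for $t=10n^22^j$. Monotonicity of $E_t$ then gives $\omega_t\le6400n^2/t^2$ for all $t\ge10n^2$. ∎

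## Appendix C. Proof of the Lower Bounds in Theorem 2

We first show how to delay an example by one sweep at an exponential cost in dimension. We then apply this construction to two small examples.

### 1) Approximate iterations

For positive definite matrices, write $X\approx_\theta Y$ if $e^{-\theta}Y\preceq X\preceq e^\theta Y$. This relation passes to congruences, principal submatrices and Schur complements. In particular, it controls the squared residuals compared during pivoting. We need two further facts.

**(P1)** If $T=R(I+F)$ with $\|F\|\le1/2$, then $TT^T\approx_{3\|F\|}RR^T$.

**(P2)** Let $T,R$ be upper triangular of order $p$ with positive diagonals. If $T^TT\approx_\theta R^TR$ with $\theta\le1$, then $Z=TR^{-1}$ satisfies $\|Z-I\|_F^2\le3p\theta$.

Fact (P1) follows from the singular values of $I+F$. For (P2), use $\|Z\|_F^2\le pe^\theta$ and $z_{ii}\ge e^{-\theta/2}$ to get $\|Z-I\|_F^2\le p(e^\theta-2e^{-\theta/2}+1)$.

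Call $(H,t,\Lambda)$ *admissible* if $H$ is positive definite, its order $p$ is a power of two, $\Lambda\ge\max(6,p,t)$, and $\kappa(H)\le e^\Lambda$. Put $\theta=e^{-\Lambda}$. An *outcome* of the triple is the last member of any sequence of pivoted matrices $T_1,\dots,T_t$ satisfying, for some permutations,

$$T_1^TT_1\approx_\theta\Pi_1^TH\Pi_1,\qquad T_{s+1}^TT_{s+1}\approx_\theta\Pi_{s+1}^TT_sT_s^T\Pi_{s+1}.$$

The exact iteration on $H^{1/2}$ produces an outcome. The *ratios* of a triangular matrix $T$ are the numbers $\sigma_k(T)^2/T_{kk}^2$.

### 2) Delaying by one sweep

**Lemma 1.** *For every admissible $(H,t,\Lambda)$, there is an admissible $(H',t+1,e^{13\Lambda})$ with the following property. In each of its outcomes, all but a fraction at most $\theta$ of the indices split into groups of size $p$. On each group, the ratios are at least $e^{-\theta}$ times those of some outcome of $(H,t,\Lambda)$.*

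*Proof. Construction.* Scale $H$ so that $I\preceq H\preceq e^\Lambda I$. Choose a power of two $h\in[e^{3\Lambda},2e^{3\Lambda})$ and an orthogonal matrix $W$ of order $h$ with entries $\pm h^{-1/2}$. Set

$$p'=h^2,\quad K=e^{p'},\quad\eta=K^{-6},\quad \zeta^2=2/\theta,\quad X=\zeta\,(I_{h/p}\otimes H^{1/2})W.$$

Let $U$ be block upper bidiagonal with $h$ block rows, diagonal blocks $I_h$ and superdiagonal blocks $X$. Since $\|X\|\le h$, we have $\|U^{\pm1}\|\le h^h\le K$.

Split the $p'$ indices into consecutive groups of size $p$. Let $D$ equal $\eta^iI_p$ on group $i$, and put $H'=(DU)^T(DU)$. Then $\log\kappa(H')\le16p'^2\le e^{13\Lambda}$. The new triple is admissible, and its tolerance satisfies $\theta'\le K^{-16}$.

Consider any sequence $T_1,\dots,T_{t+1}$ for this triple. We prove by induction that

$$T_s=DM_s(I+F_s),\qquad\|F_s\|\le1/K,\qquad\|M_s^{\pm1}\|\le2^{s-1}K, \tag{7}$$

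where $M_s$ is block diagonal with respect to the groups for $s\ge2$. Note that $2^{t+1}\le K$.

*The first sweep.* The part of a column of $X$ lying in one group has squared norm at most $\zeta^2e^\Lambda p/h\le1/4$. Suppose that the earlier groups and part of group $i$ have been eliminated from $DU$. The remaining columns of group $i$ have squared residual $\eta^{2i}$. Every later column has squared residual at most $\eta^{2i}/2$. As $e^{2\theta'}<2$, the permutation $\Pi_1$ keeps every group in place.

Consequently $M_1=\Pi_1^TU\Pi_1$ is unit upper triangular. By (P2), $T_1=ZDM_1$ with $\|Z-I\|_F\le\sqrt{3p'\theta'}$. The map $Z\mapsto D^{-1}ZD$ does not enlarge any entry of an upper triangular matrix. Hence (7) holds with $\|F_1\|\le K^2\sqrt{3p'\theta'}\le1/K$.

*Later sweeps.* Assume (7) for some $s\le t$, and write $\Pi=\Pi_{s+1}$. By (P1),

$$T_{s+1}^TT_{s+1}\approx_{4/K}\Pi^TDM_sM_s^TD\Pi.$$

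The left side thus lies between $K^{-4}\Pi^TD^2\Pi$ and $K^4\Pi^TD^2\Pi$. A pivot coming from group $i$ lies in $[K^{-2}\eta^i,K^2\eta^i]$. These intervals are disjoint and the pivots are nonincreasing, so $\Pi$ keeps the groups in place.

The upper triangular matrix $Y=T_{s+1}D^{-1}$ therefore satisfies

$$Y^TY\approx_{4/K}\Pi^TM_sM_s^T\Pi,\qquad\|Y^{\pm1}\|\le2^sK\le K^2. \tag{8}$$

Let $M_{s+1}$ be its block diagonal part, which obeys the same norm bounds. We have $\|D^{-1}YD-M_{s+1}\|\le\eta\|Y\|_F\le\eta K^3$. This gives (7) for $s+1$, with $\|F_{s+1}\|\le\eta K^5=1/K$.

*The diagonal blocks.* Fix a group outside the last block row of $U$, and let $B_s$ be its block in $M_s$ for $s\ge2$. Each $B_s$ is pivoted. For $s\ge2$, taking Schur complements in (8) shows that $B_{s+1}^TB_{s+1}\approx_{4/K}B_sB_s^T$, up to a symmetric permutation.

For $s=1$, the same relation holds with $B_1B_1^T$ replaced by a Gram matrix $G$. This is the Gram matrix of the group's rows in $U$ after all earlier rows have been projected away. Restricted to the next block column, the group's rows have Gram matrix $\zeta^2H$ and are orthogonal to all earlier rows. Hence

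$$\zeta^2H\preceq G\preceq I+\zeta^2H\preceq(1+\theta/2)\,\zeta^2H.$$

Since $4/K+\theta/2\le\theta$, the matrix $B_{t+1}/\zeta$ is an outcome of $(H,t,\Lambda)$.

By (7), the squared singular values of $T_{t+1}$ are within a factor $e^{3/K}$ of those of $DM_{t+1}$. The blocks of the latter have their singular values in disjoint, decreasing intervals. This proves the assertion about ratios. The excluded block row contains a fraction $1/h\le\theta$ of the indices. ∎

When the lemma is applied repeatedly, the tolerances sum to at most $2\theta$. The total excluded fraction is at most $2\theta$, and the ratios lose a factor of at most $e^{2\theta}$. Moreover,

$$g_{j+1}\ge26\Lambda\quad\Longrightarrow\quad\text{the order after } j\text{ applications is at most }n. \tag{9}$$

Indeed, $g_j=e^{g_{j+1}}-1\ge26e^{13\Lambda}$, and this step can be repeated down to $g_1<n$.

An example of order $p\le n$ can be *padded* to order $n$. Take the direct sum of $\lfloor n/p\rfloor$ copies and an identity matrix, scaled so that their ranges of singular values are disjoint. Pivots lie within these ranges, so the summands are processed separately. The copies occupy at least half of the indices. For $m>n$, append zero rows.

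### 3) The first example

Let $p\ge2$ be a power of two and let $W$ be a $\pm1$ Hadamard matrix of order $p/2$. Put

$$B=\operatorname{diag}(2^{-i})\begin{bmatrix}I&W/2\\0&I\end{bmatrix}.$$

Then $\kappa(B^TB)\le4^p(1+\sqrt{p/8})^4\le e^{3p}$, so $(B^TB,1,3p)$ is admissible. At step $i$, every later column has squared residual at most $\frac7{12}4^{-i}$. Every outcome therefore uses the natural order.

The first $p/2$ rows are orthogonal, with squared norms $4^{-i}(1+p/8)$. Thus half of the ratios of every outcome are at least $e^{-2\theta}(1+p/8)$.

### 4) The second example

Fix $t$, put $a=1/(8t)$, and let $2\le p\le2\sqrt t$. Run the unpivoted $2\times2$ iteration

$$r_s=\begin{bmatrix}e^{x_s}&0\\0&e^{-x_s}\end{bmatrix}\begin{bmatrix}1&u_s\\0&1\end{bmatrix},\qquad r_{s+1}^Tr_{s+1}=r_sr_s^T,\qquad x_1=u_1=a.$$

It satisfies $x_{s+1}=x_s+\frac12\log(1+u_s^2)$ and $u_{s+1}=u_se^{-2x_{s+1}}$. The singular values are $e^{\pm\xi}$, where $a\le x_s\le\xi\le2a$. Hence $a/e\le u_s\le a$ for $s\le2t$, and

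$$\xi-x_t\ge x_{2t}-x_t\ge c/t.$$

Let $R_s$ be the $(p-1)$st symmetric tensor power of $r_s$ in its standard orthonormal basis:

$$R_s=\operatorname{diag}\big(e^{(p+1-2k)x_s}\big)_{k=1}^p\,\exp(u_sJ).$$

The only nonzero entries of $J$ are $J_{k,k+1}=\sqrt{k(p-k)}$. This is a discrete counterpart of the classical Krawtchouk solution of the Toda lattice. Symmetric powers respect products and transposes. Therefore $R_{s+1}^TR_{s+1}=R_sR_s^T$, and the singular values are $e^{(p+1-2k)\xi}$.

For $s\le t$ and $i<j$, the squared residual of column $j$ divided by the squared $i$th pivot is at most

$$e^{-4a}+\|\exp(u_sJ)-I\|^2\le1-3a+a^2p^2\le1-2a. \tag{10}$$

So $R_1,\dots,R_t$ is the pivoted iteration. Pairing $k$ with $p+1-k$ gives

$$\mathcal E_t=\frac1p\sum_k\cosh\big(2(p+1-2k)(\xi-x_t)\big)-1\ge cp^2/t^2.$$

Taking $p=\min(n,\lfloor2\sqrt t\rfloor)$ and padding, we obtain

$$\sup_A\mathcal E_t\ge\frac ct\min\Big(1,\frac{n^2}t\Big). \tag{11}$$

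We also need a robust version. Take $p\in(\sqrt t,2\sqrt t]$ to be a power of two, and use the triple $(R_1^TR_1,t,C_04^t)$. Define $\delta_1=\theta$ and $\delta_{s+1}=16\sqrt{p\delta_s}$. For $s\le t$, we have $\delta_s\le256p\exp(-C_02^{t+1})$. A large absolute $C_0$ makes this smaller than any prescribed constant multiple of $1/t$.

Suppose that $T_s^TT_s\approx_{\delta_s}\Pi_s^TR_s^TR_s\Pi_s$. The margin in (10) forces $\Pi_s=I$. Since $\kappa(R_s)\le e$, (P2) gives $T_s=R_s(I+F)$ with $\|F\|\le e\sqrt{3p\delta_s}$. By (P1), the supposition then holds for $s+1$. The ratios of every outcome are thus within a factor $e^{2\delta_t}$ of those of $R_t$, and their mean is at least $1+c/t$.

### 5) Completion of the proof

Let $C_1$ be a large absolute constant.

Suppose first that $g_t\ge C_1$. Use the first example with the largest power of two $p\le g_t/78$. By (9), Lemma 1 can be applied $t-1$ times. After padding, at least $n/5$ ratios are at least $cg_t$. For $C_1$ large, this also gives $\mathcal E_t\ge cg_t$.

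Now suppose that $g_t<C_1$. Put $t_0=\lceil C_2/g_t\rceil$, with $C_2$ large relative to $C_0$ and $C_1$. If $t\le t_0$, then (11) is the required bound.

If $t>t_0$, follow the recursion $g_s=e^{g_{s+1}}-1$ backward from $g_t$. Within $\lceil2.5/g_t\rceil\le t_0/2$ steps it exceeds 1, and from then on it grows as a tower of exponentials. Since $t_0\ge C_2/C_1$ is large,

$$g_{t-t_0+1}\ge26\,C_04^{t_0}.$$

By (9), Lemma 1 can be applied $t-t_0$ times to the robust second example for $t_0$ sweeps. The resulting mean ratio is at least

$$(1-2\theta)e^{-2\theta}(1+c/t_0)\ge1+c/(2t_0).$$

Padding gives $\mathcal E_t\ge cg_t$. ∎

## Appendix D. Proof of Theorem 3

Set $w(s)=\min(1,s/\sigma_k^2)^q$, $\Phi(s)=\int_0^sw(v)\,dv/v$ and $E_t=\sum_iw(\ell_i^2)\mu_i$. The function $\Phi(e^x)$ is convex, and $w\le q\Phi$. Weyl's majorization gives

$$\sum_iw(\ell_i^2)\le q\sum_i\Phi(\sigma_i^2)=\nu_k .$$

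In particular, $E_1\le n\nu_k$.

Since $w(s)/s$ is nonincreasing, the argument for (5) gives $w(\ell_i'^2)u_{ij}'^2\le\Phi(\rho_i)-\Phi(\rho_{i+1})$. By (6), $\sum\Phi(\ell_j'^2)\ge\sum\Phi(\ell_j^2)$. Also $w(sv)\le w(s)v^q$ for $v\ge1$. Hence

$$E_{t+1}\le\sum_j\big[\Phi(\ell_j^2(1+\mu_j))-\Phi(\ell_j^2)\big]\le\sum_jw(\ell_j^2)\varphi(\mu_j)\le\nu_k\,\varphi(E_t/\nu_k).$$

The last step uses concavity and $\varphi(0)=0$. Thus $E_t\le\nu_k\hat g_t$.

Let $\bar\ell_i=\max(\ell_i,\sigma_k)$, $\bar D=\operatorname{diag}(\bar\ell_i)$ and $P=\bar D^{-1}D_t$. Then $R_t=\bar D(P+PN_t)$, with $\|P\|\le1$ and $\|PN_t\|_F^2\le E_t$. Apply (2) with $f(x)=\max(0,e^x-1)^2$, followed by Mirsky's inequality, to get

$$\sum_i\max(0,\sigma_i/\bar\ell_i-1)^2\le E_t.$$

Since $\psi(y^2)\le2(y-1)^2$ for $y\ge1$, the indices with $\sigma_i\ge\bar\ell_i$ contribute at most $2E_t$.

Every other index $i\le k$ has $\ell_i>\sigma_i\ge\sigma_k$. Let $B$ be the leading block of $R_t$ containing all pivots larger than $\sigma_k$. For these indices, $\sigma_i(B)\le\sigma_i<\ell_i$, so $\psi(\sigma_i^2/\ell_i^2)\le\psi(\sigma_i(B)^2/\ell_i^2)$. The rows of $B$ have weight 1. Applying (2) to $B$ as in Appendix A bounds the sum of these terms by $E_t$. ∎

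## Appendix E. Proof of Theorem 4

Choose a power of two $h\in(n/4,n/2]$. Put $K=1+h/4$, $p=\lceil\log K\rceil$ and $G=\lfloor h/p\rfloor$.

By the Weyl–Horn theorem, there is an upper triangular $T_t$ of order $p$ with squared singular values $K,1,\dots,1$ and all squared diagonal entries equal to $K^{1/p}\le e$. Define upper triangular $T_{t-1},\dots,T_2$, with positive diagonals, by $T_sT_s^T=T_{s+1}^TT_{s+1}$. Then $T_2^TT_2=I+\frac h4vv^T$ for a unit vector $v$.

Let $w_i^T$ be the rows of a $\pm1$ Hadamard matrix of order $h$. For $i\le G$, let the $i$th group of $p$ rows of $A$ contain $n^{-i}I_p$ on the diagonal, $\frac12n^{-i}vw_i^T$ in the last $h$ columns, and zeros elsewhere. The remaining rows have $\epsilon$ on the diagonal and zeros elsewhere.

For small $\epsilon$, the matrix $A$ satisfies (3), so $R_1=A$. Its first $Gp$ rows have Gram matrix $\bigoplus_in^{-2i}T_2^TT_2$. By induction and continuity of the Cholesky factor of the leading block, the unpivoted iterates satisfy

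$$R_s\to\Big(\bigoplus_in^{-i}T_s\Big)\oplus0\qquad(\epsilon\to0,\ 2\le s\le t).$$

The summands have disjoint ranges of singular values, so sorting preserves the groups. Each group has a limiting ratio of at least $K/e$. For small $\epsilon$, this gives $1+\mathcal E_t\ge GK/(3n)\ge cn/\log n$. ∎

## Appendix F. Proof of Theorem 5

Since $\det U_t=1$, we have $\sum_k\psi(\sigma_k(U_t)^2)=n\omega_t$. Also $\psi(x)\ge|\log x|-1$. Keeping only the two extreme singular values gives $2\log\kappa_t\le ng_t+2$, which is the first bound.

The second bound requires an estimate for a single sweep.

**Lemma 2.** *Let $R=DU$ be pivoted. For $j\le k$, put $b=k-j$ and $\Delta=\log(\ell_j/\ell_k)$. Then $|(U^{-1})_{jk}|\le\exp\min(b,\sqrt{2b\Delta})$.*

*Proof.* Put $z_i=(U^{-1})_{ji}$. Then $z_j=1$ and $z_k=-\sum_{j\le i<k}z_iu_{ik}$. Since $|u_{ik}|\le1$, we have $|z_k|\le2^b$.

Let $\rho_i\le\ell_i^2$ be the squared residuals of column $k$. For $\zeta>0$,

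$$\sum_{i<k}u_{ik}^2\Big(\frac{\ell_k}{\ell_i}\Big)^{2\zeta}=\ell_k^{2\zeta}\sum_{i<k}\frac{\rho_i-\rho_{i+1}}{\ell_i^{2+2\zeta}}\le\ell_k^{2\zeta}\int_{\ell_k^2}^\infty\frac{ds}{s^{1+\zeta}}=\frac1\zeta .$$

Since $\sum_{l\ge1}e^{-l/\zeta}\le\zeta$, the Cauchy–Schwarz inequality gives

$$\sum_{i<k}|u_{ik}|(\ell_k/\ell_i)^\zeta e^{-(k-i)/(2\zeta)}\le1.$$

Induction on $k$ now yields $|z_k|\le\exp(b/(2\zeta)+\zeta\Delta)$. Take the infimum over $\zeta$. ∎

Lemma 2 settles $t=1$, and the first bound settles $n=2$ and $t>n$. Assume therefore that $n\ge3$ and $2\le t\le n$, and write $L=\log n$.

We trace a large column of $U_t^{-1}$ backward through the sweeps. Let $k_t$ index its column of largest norm. Given $k_s$, let $j_s\le k_s$ be the position of an entry of largest modulus in column $k_s$ of $U_s^{-1}$. Let $k_{s-1}$ be the row of $R_{s-1}$ that became column $j_s$ of $R_s$. Define

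$$K_s=\log\|U_s^{-1}\mathbf e_{k_s}\|,\qquad a_s=\log\ell_{k_s}^{(s)},\qquad\Delta_s=\log\ell_{j_s}^{(s)}-a_s,\qquad b_s=k_s-j_s .$$

A pivot is at most the norm of the row it came from, so $\ell_{j_s}^{(s)}\le\sqrt n\,\ell_{k_{s-1}}^{(s-1)}$. Row $j_s$ of $R_s^{-1}$ has the same norm as column $k_{s-1}$ of $R_{s-1}^{-1}$, so $K_{s-1}-a_{s-1}\ge K_s-a_s-L/2$. Together these give

$$a_{s-1}\ge a_s+\Delta_s-L/2,\qquad K_{s-1}\ge K_s+\Delta_s-L. \tag{12}$$

Since $\log\kappa_t\le K_t+\frac32L$, we may assume $K_t\ge6\sqrt{nL}$. Whenever $K_s\ge6\sqrt{nL}$, Lemma 2 gives $K_s/2\le\min(b_s,\sqrt{2b_s\Delta_s})$. Thus

$$\Delta_s\ge\frac{K_s^2}{8b_s}\ge4L,\qquad K_{s-1}\ge K_s+\frac{K_s^2}{16b_s}.$$

By backward induction, this holds for all $2\le s\le t$. It follows that $1/K_s-1/K_{s-1}\ge1/(16b_s+K_s)\ge1/(18b_s)$. Summing and applying the Cauchy–Schwarz inequality,

$$\frac1{K_t}\ge\frac{(t-1)^2}{18\sum_{s=2}^tb_s}. \tag{13}$$

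It remains to show that $\sum b_s\le Cn$. Let $I_s=[a_s-L,\ a_s+\Delta_s+L]$. By (12), the $a_s$ increase as $s$ decreases, and $a_{s-2}\ge a_s+\Delta_s+3L$. No point therefore lies in more than two of these intervals.

For each $k\in[j_s,k_s]$, either $\log\sigma_k\in I_s$ or $|\log(\sigma_k/\ell_k^{(s)})|>L$. The first alternative occurs at most $2n$ times over all sweeps. In the second, the corresponding value of $\psi$ in (1) is at least $2L-1\ge L$. By Theorem 1, this happens for at most $ng_s/L$ indices at sweep $s$.

Finally, $\sum_{s=2}^ng_s\le CL$. This follows from (4), the bounds $g_2\le L$ and $g_3\le\log(1+L)$, and $\tau=\log^*n+O(1)$. Hence $\sum b_s\le Cn$, and (13) gives $K_t\le Cn/t^2$. ∎

## Appendix G. Proof of Theorem 6

Since $\ell_n\ge\sigma_n$ always holds, assume $n\ge45t^2$. Number the coordinates $0,\dots,n-1$, and put

$$\gamma=\frac1{30t^2},\qquad m_s=n-1-16ts,\qquad\lambda_i=e^{-\gamma i}\ \ (i\ge1),\qquad\lambda_0=(9t)^{1/t}e^{-5\gamma m_t}.$$

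Let $\Sigma=\operatorname{diag}(\sqrt{\lambda_i})$. Its smallest entry is $\sqrt{\lambda_0}$, because

$$\lambda_{n-1}/\lambda_0\ge\tfrac19e^{4\gamma n-2.8}>1. \tag{14}$$

### 1) A family of bases preserved by the iteration

For a positive vector $w$, put $S_k=\sum_{i\le k}w_i^2$ and $p_k=w_k^2/S_k$. Let $w_{<k}$ be $w$ with its coordinates $i\ge k$ set to zero. The Helmert basis associated with $w$ is

$$q_k(w)=\sqrt{p_k}\,\frac{w_{<k}}{\sqrt{S_{k-1}}}-\sqrt{1-p_k}\,\mathbf e_k\quad(1\le k<n),\qquad q_n(w)=\frac w{\|w\|}.$$

It is orthonormal. For $k<n$, its first $k$ vectors span the space $F_k(w)$ of vectors supported on $\{0,\dots,k\}$ and orthogonal to $w$. Hence $\Sigma F_k(w)=F_k(\Sigma^{-1}w)$.

Take $(w_0^{(0)})^2=9t$ and $(w_i^{(0)})^2=e^{4\gamma ti}$ for $i\ge1$. Put $w^{(s)}=\Sigma^{-s}w^{(0)}$. Let $O_0$ have columns $q_k(w^{(0)})$, and define $A=\Sigma O_0$.

The iteration can be written as $\Sigma O_{s-1}\Pi_s=O_sR_s$ with $O_s$ orthogonal. Indeed, this relation implies that $R_s^T$ equals $\Sigma O_s$ up to an orthogonal left factor.

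*Claim.* For $1\le s\le t$, the first $m_s$ pivots of sweep $s$ are taken in the natural order. Consequently the first $m_s$ columns of $O_s$ are $\pm q_k(w^{(s)})$.

### 2) Proof of the claim

We use induction on $s$. Write $w=w^{(s-1)}$ and $w'=w^{(s)}$, and let $S_k'$ be the sums associated with $w'$. For $i\ge1$ we have $w_i^2=e^{\beta i}$, where $4t\gamma\le\beta\le5t\gamma=1/(6t)$.

Since $w_0^2\ge9t\ge1/(1-e^{-\beta})$, summing the geometric series gives

$$S_k\le e^\beta S_{k-1},\qquad p_k\le1-e^{-\beta}. \tag{15}$$

Let $M_k=\sum_{i\le k}\lambda_iw_i^2/S_k$. For $k\ge1$, using $\lambda_0\le\lambda_k$ and (15),

$$\frac{M_k}{\lambda_k}\le1+p_k\sum_{l\ge0}(e^{\gamma l}-1)e^{-\beta l}\le\frac{1-e^{-\beta}}{1-e^{-(\beta-\gamma)}}\le\frac\beta{\beta-\gamma}\le e^{1/(3t)}. \tag{16}$$

Let $k\le m_s$, and suppose that the first $k-1$ pivots were taken in order. The selected columns span $F_{k-1}(w')$. Its orthogonal complement is spanned by $w'_{<k}$ and $\mathbf e_k,\dots,\mathbf e_{n-1}$. For $k\le j\le m_{s-1}$, the squared residual of column $j$ is therefore

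$$\rho_j=(1-p_j)\lambda_j+\frac{p_j}{S_{j-1}}\Big(S_{k-1}h+\sum_{k\le i<j}\lambda_iw_i^2\Big),\qquad h=\frac{S_{k-1}}{S'_{k-1}}.$$

The number $h$ is a weighted harmonic mean of $\lambda_0,\dots,\lambda_{k-1}$. Hence $0<h\le M_{k-1}\le2\lambda_k$.

Put $\tilde p_j=p_jS_{k-1}/S_{j-1}$. We have $\rho_k=\lambda_k-p_k(\lambda_k-h)$. Bounding $\lambda_i$ by $\lambda_k$ in the sum gives

$$\rho_k-\rho_j\ge(1-p_j)(\lambda_k-\lambda_j)-|p_k-\tilde p_j|\,\lambda_k .$$

By (15), $\tilde p_{j+1}/\tilde p_j=e^\beta S_{j-1}/S_{j+1}$ lies in $[e^{-\beta},e^\beta]$. Also $\tilde p_k=p_k$, and every $\tilde p_j$ is at most $1-e^{-\beta}$. With $l=j-k\ge1$, it follows that

$$|p_k-\tilde p_j|\le(1-e^{-\beta})(1-e^{-\beta l}).$$

Concavity gives $1-e^{-\gamma l}\ge(\gamma/\beta)(1-e^{-\beta l})$. Therefore

$$\rho_k-\rho_j\ge\lambda_ke^{-\beta}(1-e^{-\beta l})\Big[\frac\gamma\beta-(e^\beta-1)\Big]>0,$$

because $\gamma/\beta\ge0.2/t$ and $e^\beta-1<0.19/t$.

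A column beyond $m=m_{s-1}$ has the form $\Sigma q$, with $q$ a unit vector in $F_m(w)^\perp$. This space is spanned by $w_{<m+1}$ and the later coordinate vectors. By (16), $\|\Sigma q\|^2\le e^{1/(3t)}\lambda_m$. On the other hand, $k\le m-16t$ gives

$$\rho_k\ge e^{-\beta}\lambda_k\ge e^{11/(30t)}\lambda_m>e^{1/(3t)}\lambda_m.$$

Column $k$ is thus the unique pivot, which proves the claim.

### 3) The last L-value

Now let $m=m_t$, $w=w^{(t-1)}$ and $w'=w^{(t)}$. The last column $q$ of $O_{t-1}\Pi_t$ lies in $F_m(w)^\perp$. The last row of $R_t^{-1}$ has norm $1/\ell_n=\|\Sigma^{-1}q\|$. Hence

$$\ell_n^{-2}\le\max\big(S_m'/S_m,\ 1/\lambda_{n-1}\big).$$

The choice of $\lambda_0$ makes $w_0'=w_m'$, so $S_m'\le2\sum_{1\le i\le m}w_i'^2\le2S_m/\lambda_{n-1}$. By (14),

$$\frac{\ell_n^2}{\sigma_n^2}\ge\frac{\lambda_{n-1}}{2\lambda_0}\ge e^{4\gamma n-6}.$$

Taking square roots proves the theorem. ∎
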